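# On Stein Effects After Variable Selection in Covariate Shift Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised adjustments of a sparse regression often keep the selected variables and recalibrate their coefficients for an unlabeled set. This paper asks when such a step can lower prediction risk for every true coefficient vector in the Gaussian linear model. Given its active set and signs, the elastic net with fixed penalties and a unique solution is a posterior mean under a proper prior, so it cannot be uniformly improved on that event. The remaining results concern the least squares refit, with labeled and unlabeled designs of full column rank. Given a polyhedral selection event, the refit can be improved exactly when a certain cone has dimension at least three. Without conditioning, this classical threshold fails. After marginal screening keeps two of $p\ge3$ variables, the refit is inadmissible for every such pair of designs. With one variable it is admissible for a diagonal unlabeled Gram matrix, but inadmissible for generic, sufficiently tight unlabeled clusters when $p\ge4$. The method also determines which sets of order statistics of independent normal observations with a common known variance are admissible for the means of the populations that produced them. With four or more populations the winner is admissible and the runner-up is not. The improvements with one or two variables are existence results, and they may be small.

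**Keywords:** admissibility, selective inference, semi-supervised regression, Stein effect

## 1. Introduction

Ryan and Culp (2015) adjust the elastic net by shrinking its predictions on covariate shifted unlabeled data. Their Theorem 9 compares the adjusted and supervised fits given the selected variables and their signs. The adjustment wins under a condition on the unknown parameters, which divides coefficient vectors into lucky and unlucky ones. For the lasso and elastic net the condition involves a truncated normal law, which they describe as intractable. Their analysis raises a basic question. Once the variables have been chosen, can the coefficients be improved with no luck at all?

For a model fixed in advance, least squares can be uniformly improved exactly when at least three coefficients are estimated (James and Stein, 1961). Brown (1971) explained this threshold by the transience of a diffusion. Much less is known after selection. Conditional inference has been developed for the lasso (Lee et al., 2016) and for marginal screening (Lee and Taylor, 2014), along with conditional point estimates (Reid et al., 2017; Meir and Drton, 2017). Bellec et al. (2018) bound the risk of the lasso with unlabeled data. These works do not decide whether uniform improvement is possible.

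The simplest version of the question is estimation of the mean of a population chosen by its rank (Cohen and Sackrowitz, 1982; Sackrowitz and Samuel-Cahn, 1986; Hwang, 1993). As we recall it, that literature attributes admissibility of the largest observation to unpublished work of Stein and of Brown, and no novelty is claimed for that case. We know of no earlier classification for general sets of ranks.

The main contribution here is that *selection creates Stein effects below dimension three*. Theorem 4 gives a geometric sufficient condition for inadmissibility of the refit, for full rank designs and selection events that are polyhedral cones. It yields Theorem 6 on marginal screening and the complete classification of rank selection in Theorem 7. The closest earlier phenomenon is due to Berger (1976), who found inadmissibility for one or two fixed coordinates in certain non-normal location families. That effect is absent for normal data. Here the errors are normal, and the effect comes from the choice of what to estimate.

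The conditional question has a different answer. Theorem 2 shows that, with fixed penalties and a unique solution, every change to the elastic net predictions is unlucky somewhere given the active set and signs. Theorem 3 gives the exact conditional threshold for the full rank refit.

Section 2 gives an informal overview, and Section 3 sets up the problem. The geometry in Section 4 supplies the assumptions for the risk results in Section 5. Section 6 applies them, Section 7 discusses limitations, and Appendix A contains all proofs.

## 2. The Value of Selection Boundaries

The examples in this section are motivation only. Each has independent observations $Z_j\sim N(\beta_j,1)$.

A uniform improvement on least squares behaves like a flow that reaches infinity with finite energy. Changing the estimate of $\beta_j$ permits flow along the $j$th axis. Lines and planes carry no such flow, which accounts for the usual threshold. After selection, the available axes vary with the data. Gaussian mixtures are analytic, and for this reason the axes on both sides of a selection boundary are effectively available near it.

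**Winner Example:** Only the mean behind the largest observation is estimated. The largest coordinate moves freely, and a lower one moves only while tied for the lead. The resulting network is a nested comb whose teeth are dead ends. There is no Stein effect.

**Top Two Example:** Let $p=3$ and estimate the means behind the two largest observations. Each value of the smallest coordinate indexes a planar sheet in which the other two move. One sheet is not enough. However, the smallest coordinate can move while tied for second place, and this connects the sheets. A flow at distance $R$ can spread over about $\sqrt R$ of them, which gives finite energy.

**Runner-Up Example:** Only one coordinate moves freely, but it can visit either neighbor and move with it. With three populations this imitates motion in a plane. A fourth population connects many such planes, and a Stein effect appears for a single estimated number.

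## 3. A Framework for Refitting

The labeled responses follow $Y_L\sim N(X_L\beta,\sigma^2I)$ with $\beta\in\mathbb R^p$. The labeled and unlabeled designs $X_L$ and $X_U$ are fixed. Put

$$S=X_L^TX_L,\qquad T=X_U^TX_U,\qquad Z=X_L^TY_L,\qquad \|x\|_T^2=x^TTx .$$

The risk of an estimator $\delta$ is $\mathbb E\|X_U(\delta-\beta)\|_2^2=\mathbb E\|\delta-\beta\|_T^2$.

*Except in Theorem 2, assume that $S$ and $T$ are positive definite, and that either $\sigma$ is known or $|L|>p$.* Then $b=S^{-1}Z$ is ordinary least squares, and $Z\sim N(\theta,\sigma^2S)$ with $\theta=S\beta$.

A *polyhedral selection rule* covers $\mathbb R^p$ by finitely many closed convex polyhedra $\mathcal C_j$, called cells, whose interiors are nonempty and disjoint. It selects a set of variables $A(z)=A_j$ when $z$ is interior to $\mathcal C_j$. Ties have probability zero. The lasso and marginal screening are examples.

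Let $\Pi_A$ be the $T$-orthogonal projection onto the vectors supported on $A$. The *refit* is

$$\tilde\beta=\Pi_{A(Z)}\,b .$$

It regresses the least squares predictions for the unlabeled cases on the selected columns of $X_U$. With no shift, meaning $T\propto S$, it is ordinary least squares on the selected variables.

Competitors must also be supported on $A(Z)$. Each has the form $\tilde\beta+g$, and its excess risk is

$$\Delta=\mathbb E\big[\|g\|_T^2+2g^TT(b-\beta)\big]. \tag{1}$$

The same excess results under the loss $\|\delta-\Pi_{A(Z)}\beta\|_T^2$. The comparison is therefore also one between estimators of the selected parameter $\Pi_{A(Z)}\beta$.

The refit is *admissible* if no competitor has $\Delta\le0$ at all parameter values and $\Delta<0$ at some value. It is *admissible given* $Z\in\mathcal O$ if the same holds for conditional risks. This is equivalent to allowing only those $g$ that vanish when $Z\notin\mathcal O$.

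## 4. Geometry of Selection

Write $e_1,\dots,e_p$ for the standard basis, $|x|$ for Euclidean length, and $\langle x\rangle=1+|x|$. Define

$$W_A=T\Pi_A=T_{\cdot A}T_{AA}^{-1}T_{A\cdot},\qquad V_A=\operatorname{span}\{Te_j:j\in A\}.$$

The matrix $W_A$ is nonnegative definite with range $V_A$. The directions available near a point $x$ form the subspace

$$V(x)=\sum_{j:\ \operatorname{dist}(x,\mathcal C_j)\le1}V_{A_j}.$$

A line segment is *allowed* if its direction belongs to $V(x)$ at each of its points $x$. The first assumption says that allowed segments connect the sample space. The second says that they can carry a well spread random path to infinity.

*Assumption 1 (return): There is a constant $C$ such that every $x$ is joined to the origin by allowed segments of total length at most $C\langle x\rangle$.*

*Assumption 2 (escape): There are random allowed segments $\Gamma_n=[x_{n-1},x_n]$, $n\ge1$, with $x_0$ fixed and $|x_n|\to\infty$, and there are nonrandom numbers $D\ge2$, $\kappa\in(0,1)$, $\ell_n\in[1,D^n]$ and $\rho_n$, such that*

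$$\operatorname{length}(\Gamma_n)\le\ell_n,\qquad \sup_y\mathbb P\{\Gamma_n\text{ meets }B(y,1)\}\le\rho_n,\qquad \ell_n\rho_n\le D\kappa^n .$$

Assumption 2 is a quantitative form of the random path method for proving transience (Lyons and Peres, 2016). The top two example generalizes as follows.

**Proposition 1** *Let $u,v,h$ be linearly independent. Suppose that $u,v\in V(x)$ for every $x\in\operatorname{cone}(u,v,h)$, and that $h\in V(x)$ for every $x\in\operatorname{cone}(u,h)$. Then Assumption 2 holds.*

## 5. Performance Bounds

### 5.1 Risk Given the Selection Event

Consider first the setting of Ryan and Culp (2015, Theorem 9). For fixed $\lambda_1>0$ and $\lambda_2\ge0$, let $\hat\beta$ minimize

$$\|Y_L-X_L\beta\|_2^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2 .$$

No rescaling is applied. Let $\mathcal E$ be the event that $\hat\beta$ has active set $A\ne\emptyset$ and sign vector $s$.

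**Theorem 2** *Fix $\sigma$, and let $X_L$ and $X_U$ have any rank. Suppose that $\hat\beta$ is unique, $S_{AA}+\lambda_2I$ is invertible, and $\mathcal E$ has positive probability. On the vectors supported on $A$,*

$$\pi(d\beta)\propto\mathbb P_\beta(\mathcal E)\exp\Big\{-\frac{\lambda_1s^T\beta_A+\lambda_2|\beta_A|^2}{2\sigma^2}\Big\}\,d\beta_A$$

*defines a probability distribution. Under this prior, $\hat\beta$ is the posterior mean in the model conditioned on $\mathcal E$. Every estimator $\delta$ satisfies*

$$\int\mathbb E_\beta\big[\|\delta-\beta\|_T^2-\|\hat\beta-\beta\|_T^2\,\big|\,\mathcal E\big]\,\pi(d\beta)=\int\mathbb E_\beta\big[\|\delta-\hat\beta\|_T^2\,\big|\,\mathcal E\big]\,\pi(d\beta).$$

Any rule that alters the unlabeled predictions on $\mathcal E$ with positive probability is thus strictly worse for some $\beta$ supported on $A$. This covers joint training with any data-driven choice of its semi-supervised parameters. The proof rests on the cancellation of selection probabilities familiar from Dawid (1994) and Yekutieli (2012).

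The refit behaves differently. The recession cone of a cell $\mathcal C=\{z:Hz\le a\}$ is $\operatorname{rec}\mathcal C=\{z:Hz\le0\}$.

**Theorem 3** *Let $\mathcal C$ be a cell with active set $A$. The refit is admissible given $Z\in\mathcal C$ if and only if $\dim(\operatorname{rec}\mathcal C\cap V_A)\le2$.*

For the lasso, $\operatorname{rec}\mathcal C$ consists of the vectors $Sd$ with $d$ supported on $A$ and $s_jd_j\ge0$. With no shift, a conditional improvement therefore exists exactly when $|A|\ge3$. For generic $T$, the subspaces $V_A$ and $\operatorname{span}\{Se_j:j\in A\}$ meet in dimension $\max(0,2|A|-p)$. A generic shift thus removes the conditional Stein effect whenever $2|A|\le p+2$.

### 5.2 Overall Risk

By Theorem 3, a refit with one or two variables cannot be improved on any single cell. The main theorem shows that coordinated changes on several cells can succeed.

**Theorem 4** *Let the cells be cones with vertex at the origin, and let Assumptions 1 and 2 hold. Then there are a constant $c>0$ and an estimator $\delta$ supported on $A(Z)$ such that, at all parameter values,*

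$$\mathbb E\|X_U(\delta-\beta)\|_2^2\le\mathbb E\|X_U(\tilde\beta-\beta)\|_2^2-\frac{c\,\sigma^2}{(1+|\beta|/\sigma)^{p+5}} .$$

For the opposite conclusion we use the method of Blyth (1951), in the form developed by Brown and Hwang (1982).

**Proposition 5** *Let $\sigma=1$, let $\mathcal O$ be a union of cells, and define*

$$\mathcal D(\eta)=\int\nabla\eta(\theta)^T\,\mathbb E_\theta\big[W_{A(Z)}1\{Z\in\mathcal O\}\big]\,\nabla\eta(\theta)\,d\theta .$$

*Suppose that $\inf\mathcal D(\eta)=0$ over compactly supported Lipschitz functions $\eta$ that equal one on the unit ball. Then a competitor whose risk given $Z\in\mathcal O$ never exceeds that of the refit equals the refit almost everywhere on that event.*

Other known values of $\sigma$ are handled by rescaling. The conclusion also gives admissibility for unknown $\sigma$, since all the laws have the same null sets.

## 6. Examples

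### 6.1 Marginal Screening

Marginal screening keeps the $q$ variables with the largest $|Z_j|$. When $S=I$, these are the first $q$ variables on the lasso path.

**Theorem 6** *Under marginal screening, the following hold for all positive definite $S$ and $T$.*

*(a) If $2\le q\le p$, the refit is admissible if and only if $p=2$.*

*(b) If $q=1$ and $T$ is diagonal, the refit is admissible.*

*(c) Let $q=1$, $p\ge4$ and $T=\mu\mu^T+\epsilon\Sigma$, where $\Sigma$ is positive definite and the $|\mu_j|$ are distinct and nonzero. The refit is inadmissible for all sufficiently small $\epsilon>0$.*

Part (a) includes ordinary least squares on two screened variables with no shift. In part (c), the unlabeled cases form a tight cluster with centroid proportional to $\mu$, as in the block extrapolation example of Ryan and Culp (2015). Parts (b) and (c) can share the same labeled data and the same selected variable. The unlabeled design alone then determines whether a uniform improvement exists.

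### 6.2 Selection by Rank

Let $Z_j\sim N(\beta_j,\sigma^2)$ be independent with $\sigma$ known, so that $S=T=I$. Fix a nonempty set $\mathcal R\subset\{1,\dots,p\}$ of ranks, with rank 1 the largest. Select the populations whose observations have ranks in $\mathcal R$. The refit estimates each selected mean by its own observation, and the loss is the sum of their squared errors.

**Theorem 7** *This estimator is admissible if and only if one of the following holds:*

*(i) $p\le2$;*

*(ii) $\mathcal R=\{1\}$ or $\mathcal R=\{p\}$;*

*(iii) $p=3$ and $\mathcal R=\{2\}$.*

For example, the median observation is admissible for the mean of its population when $p=3$ and inadmissible when $p=5$.

## 7. Discussion

After selection, the number of fitted coefficients does not determine whether shrinkage can be uniformly useful. The elastic net resists conditional improvement at every model size. A refit of two screened variables also resists improvement on each cell, yet it can be improved overall as soon as a third candidate variable exists.

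Several questions remain. The estimator in Theorem 4 comes from a compactness argument, and no practical size is claimed for its gain. Theorem 4 and Proposition 5 are sufficient conditions in opposite directions, and they are not claimed to cover every polyhedral rule. In particular, Theorem 6 does not classify all $T$ when $q=1$. Gaussian errors are used throughout.

## Appendix A. Proofs

The constants $c,C>0$ may change from line to line. Let $\varphi_\beta$ be the $N(S\beta,S)$ density, so that $\nabla\varphi_\beta(z)=-(S^{-1}z-\beta)\varphi_\beta(z)$.

### A.1 Geometry Results

Escape paths are built in stages, each with the same number of segments. It suffices that lengths grow at most geometrically with the stage, and that length times hitting probability decays geometrically.

**Proof of Proposition 1.** Take independent uniform variables

$$t_n\in[2\cdot4^n,3\cdot4^n],\qquad r_n\in[4^n,2\cdot4^n],\qquad\omega_n\in[0,2^n]\qquad(n\ge0), \tag{2}$$

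except that $t_0=2$. Put $\omega_{-1}=0$. In coordinates relative to $u,v,h$, stage $n$ is

$$(t_n,0,\omega_{n-1})\to(t_n,0,\omega_n)\to(t_n,r_n,\omega_n)\to(t_{n+1},r_n,\omega_n)\to(t_{n+1},0,\omega_n).$$

All four segments are allowed, and their endpoints tend to infinity. If a segment meets a given unit ball, each coordinate that is constant along it lies in a given interval of bounded length. The first segment therefore has length $O(2^n)$ and hitting probability $O(4^{-n})$. The others have length $O(4^n)$ and hitting probability $O(8^{-n})$. Every product is $O(2^{-n})$. ∎

### A.2 Overall Risk

The following is a standard type of estimate for propagation of smallness. A proof is included because the exponent must be arbitrarily close to one.

**Lemma 8** *For $r\ge1$ and $0<\varepsilon<1$ there are $R_0>r$ and $C$ with the following property. If $F$ is holomorphic with $|F|\le H$ on $\{\zeta\in\mathbb C^p:|\zeta|<R_0\}$, and $B$ is the real unit ball, then*

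$$|F(x)|\le C\,H^\varepsilon\Big(\int_B|F|\Big)^{1-\varepsilon}\qquad\text{for }x\in\mathbb R^p,\ |x|\le r .$$

**Proof** There is $\Lambda\ge2r$ such that every polynomial $P$ of degree less than $k$, $k\ge1$, satisfies

$$\sup_{|x|\le r}|P(x)|\le\Lambda^k\int_B|P| .$$

To see this, expand $P$ in products of Legendre polynomials on a cube inside $B$. There are at most $k^p$ terms. Each coefficient is at most $Ck^p\int_B|P|$ in modulus, and each product is at most $C^k$ on $|x|\le r$.

Put $R_0=\Lambda^{1/\varepsilon}$ and $a=\int_B|F|$. Let $P$ be the Taylor polynomial of $F$ of degree less than $k$. Cauchy's estimate on complex lines gives $|F(x)-P(x)|\le2H(|x|/R_0)^k$ for $|x|\le r$. Hence

$$|F(x)|\le C\Lambda^k\big(a+HR_0^{-k}\big).$$

If $a=0$, let $k\to\infty$. Otherwise take the least $k\ge1$ with $HR_0^{-k}\le a$. Since $a\le CH$, this choice has $R_0^k\le CH/a$, and so $\Lambda^k\le C(H/a)^\varepsilon$. ∎

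**Proof of Theorem 4.** We bound the Bayes improvement from below for every finitely supported prior, and then pass to a single estimator.

Choose $\varepsilon\in(0,1/2]$ with

$$D^{3\varepsilon}\kappa^{(1-\varepsilon)/2}<1, \tag{3}$$

and put $\alpha=\varepsilon/(1+\varepsilon)$. Each cone $\mathcal C_j$ contains a unit ball $B(a_j,1)$. Let $r=1+\max_j|a_j|$, take $R_0$ from Lemma 8, and put $R_1=R_0+r+1$.

*Step 1: Reduction to $\sigma=1$.* Let $w=\tau|Y_L-X_Lb|$ and $\nu=|L|-p$, where $\tau>0$ is fixed in Step 2. If $|L|=p$, then $\sigma$ is known. In that case let $w$ be $\tau\sigma$ times the modulus of an auxiliary standard normal variable, and put $\nu=1$. Averaging over that variable at the end cannot increase risk.

Consider $g=wG(Z/w)$, where $G(x)$ is supported on $A(x)$. Because the cells are cones, $g$ is supported on $A(Z)$. Its excess risk at $(\beta,\sigma)$ is $\sigma^2$ times its excess risk at $(\beta/\sigma,1)$. We therefore set $\sigma=1$ and write $\Delta(\beta,G)$ for (1).

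The joint density of $(Z/w,w)$ is

$$k_\beta(x,w)=c\,w^{p+\nu-1}\varphi_\beta(wx)\,e^{-w^2/(2\tau^2)},$$

and $\nabla_xk_\beta=-w(b-\beta)k_\beta$. For a finitely supported probability $\pi$, define

$$m(x)=\iint k_\beta\,dw\,d\pi,\qquad m_2(x)=\iint w^2k_\beta\,dw\,d\pi .$$

Then

$$\int\Delta(\beta,G)\,d\pi=\int\big(\|G\|_T^2\,m_2-2G^TT\nabla m\big)\,dx .$$

The integrand is minimized by $G=\Pi_{A(x)}\nabla m/m_2$. Restricting this choice to large balls shows that

$$\inf_{G\text{ bounded}}\int\Delta(\beta,G)\,d\pi=-J,\qquad J=\int\frac{\nabla m^TW_{A(x)}\nabla m}{m_2}\,dx . \tag{4}$$

Let $J_x$ denote the last integral restricted to $B(x,r+1)$. The function $m$ is smooth, positive and bounded, and it vanishes at infinity by dominated convergence. Thus

$$M=\sup_x\frac{m(x)}{\langle x\rangle^4}$$

is positive and finite. No constant below depends on $\pi$.

*Step 2: A bound in a complex neighborhood.* The function $\log k_\beta(\cdot,w)$ is quadratic with Hessian $-w^2S^{-1}$. For real $x$ and complex $\zeta$ with $|\zeta|\le R_1$, it follows that

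$$(1+w^2)\,|k_\beta(x+\zeta,w)|\le e^{C_1w^2}\,k_\beta(x,w)^{1-\alpha}\,k_\beta(x',w)^\alpha,\qquad x'=x+\frac{\operatorname{Re}\zeta}{\alpha}.$$

Here $C_1$ depends only on $S$, $\alpha$ and $R_1$. Fix $\tau$ so small that $C_1\le\alpha/(4\tau^2)$. The substitution $w=\sqrt2\,w'$ gives

$$\iint k_\beta(x',w)\,e^{w^2/(4\tau^2)}\,dw\,d\pi=2^{(p+\nu)/2}\,m(\sqrt2\,x')\le CM\langle x\rangle^4 .$$

By Hölder's inequality,

$$\iint(1+w^2)\,|k_\beta(x+\zeta,w)|\,dw\,d\pi\le Cm^*,\qquad m^*=m(x)^{1-\alpha}\big(M\langle x\rangle^4\big)^\alpha . \tag{5}$$

Consequently $m$ extends holomorphically to the complex ball of radius $R_1$ about $x$, with $|m|\le Cm^*$ there. Also $m_2\le Cm^*$ on the real ball of that radius.

*Step 3: Derivatives across a selection boundary.* We claim that

$$|\partial_e\sqrt m(x)|^2\le C\big(M\langle x\rangle^4\big)^\varepsilon J_x^{1-\varepsilon}\qquad\text{for every unit vector }e\in V(x). \tag{6}$$

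There are finitely many cells, so $e$ is a sum of uniformly bounded vectors from the spaces $V_{A_j}$ that define $V(x)$. It suffices to treat $e\in V_{A_j}$ with $\operatorname{dist}(x,\mathcal C_j)\le1$.

Add $a_j$ to the point of $\mathcal C_j$ nearest to $x$, and call the result $o$. Then $|o-x|\le r$. Since $\mathcal C_j$ is a convex cone, it contains $B(o,1)$. On that ball, $(\partial_em)^2\le C\,\nabla m^TW_{A_j}\nabla m$. The Cauchy–Schwarz inequality and (5) give

$$\int_{B(o,1)}|\partial_em|\le C(m^*J_x)^{1/2}.$$

By (5) and Cauchy's estimate, $F(\zeta)=\partial_em(o+\zeta)$ is bounded by $Cm^*$ for $|\zeta|<R_0$. Lemma 8 now yields

$$|\partial_em(x)|^2\le C(m^*)^{1+\varepsilon}J_x^{1-\varepsilon}.$$

The choice of $\alpha$ makes $(m^*)^{1+\varepsilon}=m(x)(M\langle x\rangle^4)^\varepsilon$. Dividing by $4m(x)$ proves (6).

*Step 4: Integration along paths.* Put $Q=M^{\varepsilon/2}J^{(1-\varepsilon)/2}$. The return path from $x$ stays in a ball of radius $C\langle x\rangle$. Integrating (6) along it gives

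$$|\sqrt m(x)-\sqrt m(0)|\le C\langle x\rangle^{1+2\varepsilon}Q\le C\langle x\rangle^2Q . \tag{7}$$

The escape segment $\Gamma_n$ lies within distance $CD^n$ of the origin. Its expected length inside any ball of radius $r+1$ is at most $C\rho_n$. By Fubini's theorem, $\mathbb E\int_{\Gamma_n}J_x\,|dx|\le C\rho_nJ$. Since $m(x_n)\to0$, (6) and Hölder's inequality give

$$\begin{aligned}\sqrt m(x_0)&\le CM^{\varepsilon/2}\sum_nD^{2\varepsilon n}\,\mathbb E\int_{\Gamma_n}J_x^{(1-\varepsilon)/2}\,|dx|\\
&\le CQ\sum_nD^{2\varepsilon n}\,\ell_n^{(1+\varepsilon)/2}\rho_n^{(1-\varepsilon)/2}\\
&\le CQ\sum_n\big(D^{3\varepsilon}\kappa^{(1-\varepsilon)/2}\big)^n .\end{aligned}$$

The series converges by (3). Applying (7) at $x_0$ and at $x$, we obtain $\sqrt m(x)\le C\langle x\rangle^2Q$ for all $x$. This says that $\sqrt M\le CM^{\varepsilon/2}J^{(1-\varepsilon)/2}$. Hence $M\le CJ$, and

$$J\ge c\int m(x)\langle x\rangle^{-p-5}dx=c\int\mathbb E_\beta\langle Z/w\rangle^{-p-5}\,d\pi\ge2\int\gamma\,d\pi, \tag{8}$$

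where $\gamma(\beta)=c_0\langle\beta\rangle^{-p-5}$ and $c_0>0$ does not depend on $\pi$.

*Step 5: One estimator for all $\beta$.* This step follows the separation idea of Stein (1955). For a finite set $\mathcal B\subset\mathbb R^p$, consider the vectors $(a_\beta)_{\beta\in\mathcal B}$ such that some bounded $G$ has $a_\beta>\Delta(\beta,G)+\gamma(\beta)$ on $\mathcal B$. They form an open convex set that is closed under increasing coordinates.

If this set omitted zero, separation would give a probability $\pi$ on $\mathcal B$ with $\int(\Delta+\gamma)\,d\pi\ge0$ for all bounded $G$. That contradicts (4) and (8). Thus every finite collection of the sets

$$\mathcal G_\beta=\{G:\Delta(\beta,G)\le-\gamma(\beta)\}$$

has a common bounded member.

Regard these sets as subsets of the Hilbert space of fields $G$ supported on $A(x)$, with squared norm $\mathbb E_0[w^2\|G(Z/w)\|_T^2]$. Up to an additive constant,

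$$\Delta(\beta,G)=\mathbb E_\beta\big\|wG(Z/w)+\Pi_{A(Z)}(b-\beta)\big\|_T^2 .$$

This is convex in $G$, and it is lower semicontinuous by Fatou's lemma. Each $\mathcal G_\beta$ is therefore weakly closed. The set $\mathcal G_0$ is bounded, hence weakly compact. It follows that some $G$ belongs to every $\mathcal G_\beta$, and $\delta=\tilde\beta+wG(Z/w)$ has the stated risk. ∎

**Proof of Proposition 5.** Let $g$ vanish when $Z\notin\mathcal O$, and suppose that $\Delta\le0$ for all $\beta$. By (1), $\mathbb E_\beta\|g\|_T^2\le4\operatorname{tr}(TS^{-1})$. Suppose first that $g$ is a function of $Z$.

Put $m=\eta^2*\varphi_0$ and $N=\int\|g\|_T^2\,m<\infty$. Since $\nabla m=2(\eta\nabla\eta)*\varphi_0$, the Cauchy–Schwarz inequality gives

$$\int_{\mathcal O}\frac{\nabla m^TW_{A(z)}\nabla m}{m}\,dz\le4\mathcal D(\eta).$$

Integrating (1) against $\eta(\theta)^2d\theta$ shows that

$$N\le2\int g^TT\nabla m\le4\sqrt{N\mathcal D(\eta)} .$$

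Therefore $\int_{|\theta|\le1}\mathbb E_\theta\|g\|_T^2\,d\theta\le N\le16\mathcal D(\eta)$, and $g=0$ almost everywhere.

For general $g$, sufficiency and Jensen's inequality let us apply this argument to $\mathbb E[g\mid Z]$, which must vanish. Then (1) reads $\Delta=\mathbb E\|g\|_T^2$, so again $g=0$. ∎

The following cutoff is used with Proposition 5. Let $\psi_R(t)$ equal one for $t\le1$, equal $1-\log t/\log R$ for $1\le t\le R$, and vanish for $t\ge R$. If a measure $\mathsf m$ satisfies $\mathsf m[0,t]\le Ct^2$ for $t\ge1$, summing over dyadic intervals gives

$$\int(\psi_R')^2\,d\mathsf m=O(1/\log R). \tag{9}$$

### A.3 Risk Given the Selection Event

**Proof of Theorem 2.** Define

$$\Psi_y(d)=|y-X_{LA}d|^2+\lambda_1s^Td+\lambda_2|d|^2 .$$

Multiplying the proposed prior by the conditional likelihood cancels $\mathbb P_\beta(\mathcal E)$. The joint density of $(\beta_A,y)$ is thus proportional to $1_{\mathcal E}(y)\exp\{-\Psi_y(\beta_A)/(2\sigma^2)\}$.

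For $y\in\mathcal E$, the quadratic $\Psi_y$ agrees near $\hat\beta_A$ with the elastic net objective restricted to $A$. Hence $\hat\beta_A$ is its stationary point, and

$$\Psi_y(d)=\Psi_y(\hat\beta_A)+(d-\hat\beta_A)^T(S_{AA}+\lambda_2I)(d-\hat\beta_A).$$

Moreover $s^T\hat\beta_A=\|\hat\beta\|_1$ and $\lambda_1>0$, so

$$|y|\le|y-X_L\hat\beta|+C\|\hat\beta\|_1\le C\{1+\Psi_y(\hat\beta_A)\}.$$

Integrating out $\beta_A$ leaves a function bounded by $Ce^{-c|y|}$. The prior therefore has finite mass. The posterior of $\beta_A$ is $N(\hat\beta_A,\sigma^2(S_{AA}+\lambda_2I)^{-1})$, and $\hat\beta$ has finite Bayes risk. The stated identity is the decomposition of posterior squared error about the posterior mean. ∎

**Proof of Theorem 3.** Write $\mathcal C=\{z:Hz\le a\}$, $K=\operatorname{rec}\mathcal C\cap V_A$ and $d=\dim K$.

Suppose that $d\le2$, and rescale so that $\sigma=1$. Decompose $\theta=\theta'+\theta''$ along $V_A\oplus V_A^\perp$. Take $\eta=\chi(|\theta''|)\psi_R(|\theta'|)$, where

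$$\chi(t)=\min\{1,(2-|t|)_+\}.$$

Only derivatives along $V_A$ enter $\mathcal D(\eta)$. Write $Z=\theta+\xi$ with $\xi\sim N(0,S)$. The bound of Hoffman (1952) states that $\operatorname{dist}(\theta',K)\le C|(H\theta')_+|$ for $\theta'\in V_A$. So $Z\in\mathcal C$ and $|\theta''|\le2$ imply $\operatorname{dist}(\theta',K)\le C\langle\xi\rangle$. For $t\ge1$, it follows that

$$\int_{|\theta'|\le t,\ |\theta''|\le2}\mathbb P_\theta(Z\in\mathcal C)\,d\theta\le Ct^2\,\mathbb E\langle\xi\rangle^p .$$

By (9), $\mathcal D(\eta)\to0$ as $R\to\infty$, and Proposition 5 applies.

Suppose that $d\ge3$. We apply James–Stein shrinkage within a translate of $K$. Choose a ball $B(z_0,r)\subset\mathcal C$, and write $z=z_0+x+x'$ with $x\in\operatorname{span}K$ and $x'\perp K$. The set $\mathcal T=\{z:x\in K,\ |x'|<r\}$ lies in $\mathcal C$. Put $F(z)=1_{\mathcal T}(z)\,x/|x|^2$. Integration by parts along the rays of $K$ gives

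$$\mathbb E[F(Z)^T(b-\beta)]=\sigma^2(d-2)\,\mathbb E\big[1_{\mathcal T}/|x|^2\big],$$

and the last expectation is positive and finite.

Let $\hat\sigma^2$ be $\sigma^2$ if it is known, and the residual mean square otherwise. It is unbiased and independent of $Z$, with $\mathbb E\hat\sigma^4\le3\sigma^4$. Since $F\in V_A$, the vector $g=-c\hat\sigma^2T^{-1}F(Z)$ is supported on $A$. By (1),

$$\Delta\le\sigma^4\big\{3c^2\|T^{-1}\|-2c(d-2)\big\}\,\mathbb E\big[1_{\mathcal T}/|x|^2\big].$$

This is negative for small $c$. ∎

### A.4 Examples

**Proof of Theorem 6.** The cells are the pointed cones

$$\mathcal C(A,s)=\{z:\ s_az_a\ge0,\ s_az_a\ge|z_l|\ \text{ for }a\in A,\ l\notin A\},\qquad|A|=q .$$

*Assumption 1 always holds.* Put $N(z)^2=z^TT^{-1}z$. If $|z|>1$, choose $j$ maximizing $|z_j|$ and move to $z-\tau\operatorname{sign}(z_j)Te_j$. For a small fixed $\tau$, the step has length at most one and is allowed. It reduces $N^2$ by

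$$2\tau|z_j|-\tau^2T_{jj}\ge\tau|z_j|\ge cN(z).$$

So $N$ falls by a fixed amount at each step, and $O(\langle z\rangle)$ steps reach the unit ball. There $V(x)=\mathbb R^p$, and one more segment reaches the origin.

*Part (a).* If $p=2$, apply Proposition 5 with $\eta=\psi_R(|\theta|)$ and use (9). Now let $p\ge3$.

We first find a cell $\mathcal C=\mathcal C(A,s)$ whose interior contains a vector $v\in V_A$. Begin with $A=\emptyset$ and $v=0$. Among the indices outside $A$ that maximize $|v_l|$, choose $j$ with the largest $T_{jj}$. Add $j$ to $A$, and add a small positive multiple of $\operatorname{sign}(v_j)Te_j$ to $v$, with $\operatorname{sign}(0)=1$. Every other tied index $l$ has $|T_{lj}|<\sqrt{T_{ll}T_{jj}}\le T_{jj}$. So the coordinates in the new $A$ are nonzero and strictly larger in modulus than the rest. After $q$ steps we have the required $v$.

If $q\ge3$, then $\mathcal C\cap V_A$ has dimension $q$. Theorem 3 gives an improvement on $\mathcal C$, and hence overall.

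Let $q=2$. The cell is defined by the inequalities

$$f_i(z)=s_az_a-\varsigma z_l\ge0,\qquad i=(a,l,\varsigma),\quad a\in A,\ l\notin A,\ \varsigma=\pm1,$$

and every $f_i(v)$ is positive. Choose $u\ne0$ on an edge of the planar cone $\mathcal C\cap V_A$. The set $\mathcal I=\{i:f_i(u)=0\}$ is nonempty.

The matrix $T'=T-W_A$ is nonnegative definite. Its rows in $A$ vanish, and $T'_{ll}>0$ for $l\notin A$. Choose $i=(a,l,\varsigma)\in\mathcal I$ to maximize $T'_{ll}/f_i(v)^2$, and put

$$d=\varsigma\,T'e_l+\frac{T'_{ll}}{f_i(v)}\,v .$$

Then $f_i(d)=0$. For any $i'=(a',l',\varsigma')\in\mathcal I$, the choice of $i$ gives

$$f_{i'}(d)\ge-\sqrt{T'_{ll}T'_{l'l'}}+T'_{ll}\,\frac{f_{i'}(v)}{f_i(v)}\ge0 .$$

Thus $h=u+td$ lies in $\mathcal C$ for small $t>0$, and $f_i(h)=0$. Also $h\in V_{A\cup\{l\}}\setminus V_A$, so $u,v,h$ are linearly independent.

The cone generated by $u,v,h$ lies in $\mathcal C$, where $u,v\in V(x)$. A point $x\in\operatorname{cone}(u,h)$ has $|x_a|=|x_l|$. It therefore also lies in a cell that selects $l$ in place of $a$, and so $h\in V(x)$. Proposition 1 and Theorem 4 prove inadmissibility.

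*Part (b).* Let $x_1\le\dots\le x_p$ be the sorted scores $|\theta_j|$. With $\chi$ as in the proof of Theorem 3, put

$$\eta(\theta)=\prod_{i=1}^p\chi(x_i/R_i),\qquad R_i=R^{2^{i-1}},\quad R\ge1 .$$

The matrix $\mathbb E_\theta W_{A(Z)}$ is diagonal, with entries $T_{jj}\,\mathbb P_\theta(j\text{ is selected})$. The variable with score $x_i$ is selected only if $2\|Z-\theta\|_\infty\ge x_p-x_i$. This has probability at most $Ce^{-c(x_p-x_i)^2}$. The corresponding derivative of $\eta$ is at most $1/R_i$ in modulus.

Integrating out $x_{i+1},\dots,x_p$ contributes a constant. Integrating out $x_1,\dots,x_i$ contributes $O(R_1\cdots R_i)$. Hence

$$\mathcal D(\eta)\le C\sum_{i=1}^p\frac{R_1\cdots R_{i-1}}{R_i}=\frac{Cp}{R},$$

and Proposition 5 applies.

*Part (c).* Permuting coordinates and changing their signs, assume that $0<\mu_1<\dots<\mu_p$. The vectors $u_j=Te_j/\mu_j$ are linearly independent, and each tends to $\mu$ as $\epsilon\to0$. Define

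$$\mathcal C_j=\{z:z_j\ge|z_l|\text{ for all }l\},\qquad\mathcal H_j=\{z:z_j=z_{j+1}\}.$$

Let $\mathcal F_j$ be the part of $\mathcal H_j$ where $z_j>|z_l|$ for all $l\notin\{j,j+1\}$. It is a relatively open convex cone contained in $\mathcal C_j\cap\mathcal C_{j+1}$.

For large $N$, the line with coordinates $z_l(t)=N+t\mu_l-\mu_l^2/2$ meets $\mathcal F_j$ at $t=(\mu_j+\mu_{j+1})/2$, for each $j<p$. Let $x^*$ be its point in $\mathcal F_1$. For small $\epsilon$, every $u_l$ is transversal to every $\mathcal H_j$.

Define linear isomorphisms $P_j:\mathcal H_1\to\mathcal H_j$ as follows. The map $P_1$ is the identity, and $P_jx$ is the projection of $P_{j-1}x$ onto $\mathcal H_j$ along $u_j$. By continuity, $P_jx^*\in\mathcal F_j$ for all $j$ when $\epsilon$ is small. Fix such an $\epsilon$.

Let $d_j$ be the vector in $\mathcal H_j$ of the form $u_{j+1}-c_ju_j$. Segments in $\mathcal F_j$ with direction $d_j$ are allowed. Since

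$$P_j^{-1}d_j\in u_{j+1}+\operatorname{span}(u_1,\dots,u_j),$$

these $p-1$ vectors form a basis of $\mathcal H_1$. Use coordinates in this basis. Choose a closed cube $\mathcal Q$ centered at $x^*$ with $P_j\mathcal Q\subset\mathcal F_j$ for all $j$. Let $\mathcal Q'$ be the concentric cube of half the size, and choose $R>1$ with $R\mathcal Q'\subset\mathcal Q$.

Put $y_0=x^*$, and take independent $y_n$ uniform on $R^n\mathcal Q'$ for $n\ge1$. Stage $n$ passes from $y_n$ to $y_{n+1}$ by changing one coordinate at a time, so the intermediate points remain in $R^n\mathcal Q$. To change coordinate $j$ of a point $y$, travel through $y,P_2y,\dots,P_jy$, slide along $d_j$, and return to $\mathcal H_1$ in the same way. The connecting segment $[P_{l-1}y,P_ly]$ lies in $\mathcal C_l$ and has direction $u_l$, so it is allowed.

All segments in stage $n$ have length $O(R^n)$, and their endpoints tend to infinity. For $n\ge1$, each intermediate point has independent coordinates with densities $O(R^{-n})$. A slide holds $p-2$ of them fixed, so its hitting probability is $O(R^{-n(p-2)})$. A connecting segment is transversal to the hyperplanes, so its hitting probability is $O(R^{-n(p-1)})$. The products with length are $O(R^{-n(p-3)})$. Assumption 2 holds when $p\ge4$, and Theorem 4 applies. ∎

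**Proof of Theorem 7.** The cells are the $p!$ cones on which the order of the coordinates is fixed.

*The admissible cases.* We apply Proposition 5. For (i), use $\eta=\psi_R(|\theta|)$. For (ii), the proof of Theorem 6(b) applies with scores $\theta_j$ or $-\theta_j$ in place of $|\theta_j|$.

For (iii), let $x_1\le x_2\le x_3$ be the sorted coordinates of $\theta$, and take $\eta=\psi_R\big(\sqrt{x_1^2+x_3^2}\big)$. It has compact support, and its derivative in $x_2$ vanishes. For $i=1,3$, the population with mean $x_i$ supplies the median with probability at most $Ce^{-c(x_i-x_2)^2}$. Integrating out $x_2$ gives

$$\mathcal D(\eta)\le C\int_{\mathbb R^2}\psi_R'(|x|)^2\,dx ,$$

which tends to zero by (9).

*Assumption 1.* Suppose that a group of equal coordinates occupies positions that include a rank in $\mathcal R$. Every member of the group is selected in some cell containing the point. The group may therefore move as a whole, up to the neighboring values on either side.

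Starting from a selected coordinate, move its group upward and absorb each value it meets, until it reaches the top. Then move it downward until all coordinates agree, and then move to the origin. The total length is $O(\langle x\rangle)$.

It remains to verify Assumption 2 in the cases not listed in the theorem. Work in the cell $z_1\ge\dots\ge z_p$.

*At least two ranks, with $p\ge3$.* Divide the positions into three consecutive nonempty blocks, at least two of which meet $\mathcal R$. Describe a vector that is constant on blocks by its three values. Replacing $Z$ by $-Z$ if necessary, assume that the first block meets $\mathcal R$.

Take $u=(1,0,0)$ and $h=(1,1,1)$. Take $v=(1,1,0)$ if the second block meets $\mathcal R$, and $v=(0,0,-1)$ otherwise. The directions $u$ and $v$ are available throughout $\operatorname{cone}(u,v,h)$. On $\operatorname{cone}(u,h)$ the second and third blocks are tied, so $h$ is available too. Proposition 1 applies.

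*One rank other than $1$ or $p$, with $p\ge4$.* Replacing $Z$ by $-Z$ if necessary, assume that at least two positions lie below the selected one. Use four blocks: all higher positions, the selected position, the next position, and the rest. With the variables in (2), stage $n$ is

$$\begin{aligned}(t_n,\omega_{n-1},\omega_{n-1},\omega_{n-1})&\to(t_n,\omega_n,\omega_n,\omega_n)\to(t_n,r_n,r_n,\omega_n)\to(t_n,t_n,r_n,\omega_n)\\&\to(t_{n+1},t_{n+1},r_n,\omega_n)\to(t_{n+1},r_n,r_n,\omega_n)\to(t_{n+1},\omega_n,\omega_n,\omega_n).\end{aligned}$$

Each segment preserves the order and moves a tied group containing the selected position, so it is allowed. The first has length $O(2^n)$ and hitting probability $O(4^{-n})$. Each of the others has length $O(4^n)$. Along it, one coordinate stays at $\omega_n$ and another stays at $t_n$, $r_n$ or $t_{n+1}$, so its hitting probability is $O(8^{-n})$. Assumption 2 follows.

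In both cases Theorem 4 proves inadmissibility. ∎
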